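# Growing a Corpus One Occurrence at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal studies of learnability sample $K$ strings from a probabilistic automaton so that a target event occurs exactly $N$ times, and then vary $N$. We ask whether raising $N$ only adds data: can the corpus at $N+1$ be obtained from the corpus at $N$ by changing one string? Efron's monotonicity theorem says yes when the per-string count is log-concave, which automata do not guarantee. We determine exactly when the answer is yes for large corpora. The count distribution must have no gaps and, if its support is infinite, its successive ratios must converge. Under these conditions, one threshold on $K$ works for every $N$, and we give an exact algorithm for growing the corpus. The proof constructs a coupling with negative weights and shows that averaging over the order of the strings removes them. In particular, for finitely supported distributions without gaps, Efron's theorem holds for sufficiently many i.i.d. variables with no log-concavity assumption.

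## 1 Introduction

A learning curve invites a counterfactual reading: its value at $N+1$ tells us what would have happened had the corpus at $N$ contained one more example. Snæbjarnarson et al. (2026) construct such curves for probabilistic finite automata (PFAs). Using their binning semiring, they draw $K$ strings conditioned on a total of $N$ occurrences of a chosen symbol, state or transition. This specifies a distribution for each $N$, but not how the corpora at different values of $N$ are related. Can we raise the total without taking occurrences away from any string?

As an example, take the automaton that emits the empty string, `a`, `aa` and `aaa` with probabilities proportional to $1,\frac1{50},1,1$, and let $K=500$. When the corpus has three `a`'s, it contains `aaa` with probability above $0.088$. When it has four, this probability is at most $0.04$. A learner that needs to see `aaa` is harmed by the extra occurrence, even though the automaton is fixed and so cannot confound the comparison.

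We call the interventions *nested* when such losses can be avoided. Our main result (Theorem 1) characterizes the automata and targets that are nested at all large corpus sizes. The classical sufficient condition is log-concavity of the per-string count (Efron, 1965). We replace it with a much weaker condition that is also necessary. The conclusion is exact and covers every total $N$, however far from its expectation.

We then consider three settings (§5). State-level interventions are nested at every corpus size. Symbol-level interventions can become nested arbitrarily late or never, and the parity + star-free automaton of Snæbjarnarson et al. is an instance of the latter. Finally, for high powers of a poset, our result removes the log-concavity hypothesis from the product theorem for normalized matching.

## 2 Preliminaries

**Basics.** Vectors are ordered coordinatewise, and $e_i$ is the $i$th unit vector. The letters $c,C$ denote positive constants that depend only on the count distribution and may change between lines. We write $f\asymp g$ for $cg\le f\le Cg$.

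**Automata and Counts.** Fix a PFA in which every state is reachable and can reach acceptance, together with a set of **target** transitions. Let $z_n$ be the probability that a sampled path uses target transitions exactly $n$ times. These are the entries of the binning vector below its overflow bin. We identify strings with their paths.

We assume that the count is not constant. We subtract its minimum and divide by the greatest common divisor of the resulting support, and we measure occurrences in these units. Thus $z_0>0$ and the support has greatest common divisor $1$. Let $d\le\infty$ be the supremum of the support, with the convention $d\cdot0=0$.

**Exact-Count Interventions.** Let $Z_k$ be the $k$-fold convolution of $z$, with $Z_0$ the point mass at $0$. A total $N$ is **attainable** if $Z_K(N)>0$. The **exact-count intervention** first draws a count vector from

$$\mu_{K,N}(x)=\frac{z_{x_1}\cdots z_{x_K}}{Z_K(N)},\qquad x_1+\dots+x_K=N.$$

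It then draws the strings independently, each conditioned on its count. Replacing $z_n$ by $a\theta^nz_n$, for $a,\theta>0$, leaves $\mu_{K,N}$ unchanged. We call this **rescaling**.

## 3 Nested Interventions

The interventions are **nested at $K$** if, for all attainable $N<N'$, there is a coupling of $x\sim\mu_{K,N}$ and $x'\sim\mu_{K,N'}$ with $x\le x'$.

We call $z$ **gap-free** if $z_n>0$ for every integer $0\le n\le d$. We call it **smooth** if it is gap-free and either $d<\infty$ or $z_{n+1}/z_n$ converges.

**Theorem 1 (Nesting).** *For every PFA and target set, the following are equivalent:*

1. *the interventions are nested at all sufficiently large $K$;*
2. *they are nested at infinitely many $K$;*
3. *$z$ is smooth.*

*Proof.* Section 4 shows that (3) implies (1), and Appendix C.6 shows that (2) implies (3). ∎

Nesting is exactly what the counterfactual reading requires.

**Proposition 2 (One-String Counterfactuals).** *Let $z$ be gap-free. The interventions are nested at $K$ if and only if there is a random sequence of corpora $\mathcal D_0,\mathcal D_1,\ldots$ such that each $\mathcal D_N$ follows the intervention with total $N$, and consecutive corpora differ in exactly one string.*

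*Proof.* See Appendix C.7. ∎

Under nesting, each increment of the causal curve is the average effect of replacing one string by a string with one more occurrence. If replacing a string changes a learner's expected error by at most $\beta$, its curve is therefore $\beta$-Lipschitz. If its expected error given $x$ is nonincreasing in every $x_i$, its curve is nonincreasing. By Strassen's (1965) characterization of stochastic order, the last implication holds for all such error functions only under nesting.

## 4 Growing a Corpus Under Event Constraints

Throughout this section, $z$ is smooth and $0\le N<dK$.

### 4.1 A Signed Coupling

The sampler of Snæbjarnarson et al. draws the counts one at a time. When $k$ strings and $s$ occurrences remain, the next count has distribution

$$P_{k,s}(j)=z_jZ_{k-1}(s-j)/Z_k(s).$$

We run this sampler while carrying one spare occurrence. Each string either takes the spare or passes it on. Matching the distribution $P_{k,s+1}$ forces a string with count $j$ to take it with weight

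$$h_k(j,s)=\frac{\Delta_{k,s}(j)}{P_{k,s}(j)},\qquad \Delta_{k,s}(j)=\sum_{i\le j}\bigl(P_{k,s}(i)-P_{k,s+1}(i)\bigr).$$

We call $h_k(j,s)$ the **hazard**. It is defined when $s<dk$ and $P_{k,s}(j)>0$. For finite $d$, we also set $h_k(d,dk)=0$.

Given a count vector $x$, we process its entries from $x_K$ down to $x_1$. Put

$$s_k=x_1+\dots+x_k,\qquad S_k(x)=\prod_{l=k+1}^K\bigl(1-h_l(x_l,s_l)\bigr),\qquad g_k(x)=S_k(x)\,h_k(x_k,s_k).$$

**Lemma 3 (Signed Coupling).** *For $x$ in the support of $\mu_{K,N}$, we have $\sum_kg_k(x)=1$, and $g_k(x)=0$ if $x_k=d$. Moreover, for every $y$,*

$$\sum_k\mu_{K,N}(y-e_k)\,g_k(y-e_k)=\mu_{K,N+1}(y),$$

*where terms outside the support are omitted.*

*Proof.* See Appendix C.2. ∎

Thus $g$ has every property of a growth rule except nonnegativity. The next lemma confines the negative weights to the last few strings. Write $\varphi_k(s)=1-Z_k(s)/Z_k(s+1)$.

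**Lemma 4 (Hazard Bounds).** *There is a $k_0$ with the following properties. Let $s<dk$ and $P_{k,s}(j)>0$, and put $h=h_k(j,s)$, $t=s+k$ and $t^-=t-j-1$.*

- *(a) If $k>k_0$, then $0\le h\le1$. If also $j<d$, then $h\ge c(j+1)/t$.*
- *(b) If $d=\infty$, then $\varphi_k(s)\asymp k/t$ for $k\ge k_0$, and for $k>k_0$,*
$$(1-h)\,\varphi_{k-1}(s-j)\le(1+C/t^-)\,\varphi_k(s).$$
- *(c) If $k\le k_0$, then $|h|\le C(j+1)/t$ and $|1-h|\le Ct^-/t$.*

*Proof.* See Appendix C.4. ∎

### 4.2 Averaging Over Orders

The measures $\mu_{K,N}$ are exchangeable, so Lemma 3 holds for every processing order and hence for their average.

To compute this average for string $i$, list the counts as $y=(x_i,y_2,\dots,y_K)$, and let $s_k$ now denote the partial sums of $y$. Moving the first entry to position $k$ changes neither the entries after position $k$ nor the sums $s_l$ with $l\ge k$. The weight assigned to string $i$, summed over its $K$ possible positions, is therefore

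$$G(y)=\sum_{k=1}^KS_k(y)\,h_k(y_1,s_k).$$

Define $B(x,i)=\mathbb E[G(y)]/K$, where the other strings are listed in uniformly random order. Then $B(x,i)$ satisfies the identities of Lemma 3 in place of $g_i(x)$.

**Theorem 5 (Positivity).** *There is a $K_0$ such that $0\le G(y)\le2K$ for all $K\ge K_0$, all $N<dK$, and all $y$ in the support of $\mu_{K,N}$.*

*Proof.* See Appendix C.5. ∎

The idea is that the spare can reach the last few strings only after surviving all earlier ones. Relative to that survival weight, the negative terms of $G$ are bounded, while the positive terms dominate a harmonic series or are large already.

For $K\ge K_0$, the weights $B(x,\cdot)$ are thus probabilities, and the move $x\mapsto x+e_i$ carries $\mu_{K,N}$ to $\mu_{K,N+1}$. Composing these moves proves that (3) implies (1) in Theorem 1.

### 4.3 An Exact Sampler

We can sample from $B$ without enumerating the orders. Below, `SamplePath(n)` is the routine of Snæbjarnarson et al. that draws a string with count $n$.

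```python
def GrowCorpus(corpus, x):      # K >= K0 strings, with counts x
  while True:
    tau = uniformly random permutation of 1..K
    y = (x[tau[1]], ..., x[tau[K]])
    with probability G(y) / (2*K):
      i = tau[1]
      corpus[i] = SamplePath(x[i] + 1)
      return corpus
```

A trial accepts index $i$ with probability $B(x,i)/(2K)$. The accepted index therefore has distribution $B(x,\cdot)$, and the expected number of trials is $2K$. Given the binning powers $Z_k$, each hazard costs $O(N+1)$ arithmetic operations. One step takes $O(K^2(N+1))$ expected operations and one call to `SamplePath`.

## 5 Case Studies in Three Settings

**State-Level Targets.** The count of a state that is rarely reached but often revisited is not log-concave. Nevertheless, these targets need no threshold.

**Proposition 6 (Persistence and States).** *If $z$ is gap-free and the interventions are nested at some $K\ge2$, they are nested at every larger $K$. If all target transitions leave the same state, they are nested at every $K$.*

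*Proof.* See Appendix C.7. ∎

This covers every state-level and single-transition exact-count intervention, whatever the weights.

**Symbol-Level Targets.** Consider the symbol `b` in the parity + star-free automaton of Snæbjarnarson et al. (2026, Fig. 1), with both branches given positive probability. Its possible counts are $0,1,3,5,\ldots$. For $K\ge2$, the total $K+1$ is attained by $(3,0,1,\dots,1)$, but no valid vector with that total lies above $(1,\dots,1)$. These interventions are not nested at any $K\ge2$.

Gaps are not the only obstruction. Take a two-state cycle that emits `a` on both transitions, with distinct stopping probabilities in $(0,1)$. Every count is possible, but $z_{n+1}/z_n$ alternates between two distinct values. By Theorem 1 and Proposition 6, nesting again fails at every $K\ge2$.

Even for smooth counts, the number of states does not bound the threshold.

**Proposition 7 (Late Nesting).** *Let $z\propto(1,\varepsilon,1,1)$ with $0<\varepsilon\le1/8$, which is the count distribution of a four-state automaton. The interventions are not nested at any $2\le K\le1/(4\varepsilon^2)$.*

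*Proof.* See Appendix C.7. ∎

**Powers of Posets.** A finite graded poset has the **normalized matching property** if the uniform distributions on any two consecutive ranks have an order-preserving coupling. Hsieh and Kleitman (1973) and Harper (1974) showed that products inherit this property when the factors have log-concave rank sizes. High powers need no such assumption.

**Corollary 8.** *If a finite graded poset $\mathcal P$ has the normalized matching property, then so does $\mathcal P^K$ for all sufficiently large $K$.*

*Proof.* See Appendix C.7. ∎

## 6 Conclusion

Raising an exact count can force a corpus to lose occurrences in some of its strings. For large corpora, there are precisely two causes: gaps in the per-string count distribution, and persistent oscillation in its tail. When neither is present, the whole sequence of interventions can be generated from one corpus that changes one string at a time.

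## References

- J. Berstel and C. Reutenauer. 2011. *Noncommutative Rational Series with Applications*. Cambridge University Press.
- M. Denuit and C. Y. Robert. 2021. Efron's asymptotic monotonicity property in the Gaussian stable domain of attraction. *J. Multivariate Anal.* 186.
- B. Efron. 1965. Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* 36.
- W. Fleurat. 2024. Growing conditioned BGW trees with log-concave offspring distributions. arXiv:2411.03065.
- L. H. Harper. 1974. The morphology of partially ordered sets. *J. Combin. Theory Ser. A* 17.
- W. N. Hsieh and D. J. Kleitman. 1973. Normalized matching in direct products of partial orders. *Stud. Appl. Math.* 52.
- T. M. Liggett. 2000. Monotonicity of conditional distributions and growth models on trees. *Ann. Probab.* 28.
- M. Luczak and P. Winkler. 2004. Building uniformly random subtrees. *Random Structures Algorithms* 24.
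- A. M. Odlyzko and L. B. Richmond. 1985. On the unimodality of high convolutions of discrete distributions. *Ann. Probab.* 13.
- T. Rafferty, P. Chleboun and S. Grosskinsky. 2018. Monotonicity and condensation in homogeneous stochastic particle systems. arXiv:1505.02049.
- A. Saumard and J. A. Wellner. 2017. Efron's monotonicity property for measures on $\mathbb R^2$. arXiv:1707.04472.
- V. Snæbjarnarson, A. Svete, J. Valvoda, R. Boumasmoud, B. DuSell and R. Cotterell. 2026. Causally evaluating the learnability of formal language tasks. arXiv:2606.09822.
- V. Strassen. 1965. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

## A Limitations

We give no explicit bound on $K_0$, and the value implicit in the proof may far exceed the true threshold. Theorem 1 therefore does not certify a symbol-level experiment of a given size. The string that gains an occurrence is resampled, so it need not contain the string it replaces. We make no claim about whether neural learners benefit from higher per-string counts.

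## B Related Work

Efron (1965) proved that independent log-concave variables are stochastically increasing in their sum. Liggett (2000) gave a proof by coupled Markov chains, and we reuse that method in Proposition 6. Saumard and Wellner (2017) give conditions beyond log-concavity for two variables. Closest in spirit, Denuit and Robert (2021) study an asymptotic form of Efron's property for many variables with smooth densities, using central limit theory. To our knowledge, exact monotonicity at all totals beyond a single threshold on $K$ is new, even for finite support.

In the negative direction, Rafferty et al. (2018) prove non-monotonicity for condensing particle systems with finite critical density. The first inequality in (8) below is their Lemma 3.1.

Passing an extra unit along a sequence of parts is an idea used by Luczak and Winkler (2004) and Fleurat (2024) to grow random trees. Their constructions require every step to have nonnegative probability. We allow negative steps and cancel them by symmetrization. Lemma 9 is a quantitative form of the eventual log-concavity theorem of Odlyzko and Richmond (1985), extended to the infinite supports that automata produce.

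## C Proofs

### C.1 Tails of Count Distributions

Let $A_1$ and $A_0$ be the matrices of target and non-target transition weights, and let $\lambda$ and $\rho$ be the initial and final weight vectors. Before normalization,

$$z_n=\lambda^\top\bigl((I-A_0)^{-1}A_1\bigr)^n(I-A_0)^{-1}\rho.$$

This has the form $u^\top M^nv$ with nonnegative entries, and our normalization preserves that form. Berstel's theorem states that, for such a sequence, each pole of minimal modulus of $F(y)=\sum_nz_ny^n$ is that modulus times a root of unity (Berstel and Reutenauer, 2011, Ch. 8).

If $d=\infty$, we rescale so that this modulus is $1$. Let $\alpha\ge1$ be the largest order of a pole on the unit circle. Partial fractions give

$$z_n=(n+1)^{\alpha-1}\bigl(\gamma(n)+O(1/(n+1))\bigr),\tag{1}$$

where $\gamma$ is periodic, nonnegative and not identically zero.

If $z$ is smooth, its ratios tend to $1$, which forces $\gamma$ to be constant. Consequently,

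$$z_n\asymp(n+1)^{\alpha-1},\qquad \frac{z_{n+1}}{z_n}=1+O\Bigl(\frac1{n+1}\Bigr),\qquad \kappa_j:=\inf_{u\ge0}\frac{z_{j+u}}{z_j}\ge\max\Bigl(c,\,1-\frac C{j+1}\Bigr).\tag{2}$$

In this case $1$ is the only pole of order $\alpha$ on the unit circle. Hence each $Z_k$, $k\ge1$, satisfies the first two estimates of (2), with $k\alpha$ in place of $\alpha$ and constants depending on $k$.

### C.2 Proof of Lemma 3

Write $P=P_{k,s}$, $P'=P_{k,s+1}$ and $\Delta=\Delta_{k,s}$. The support of $P$ is the integer interval $[\max(0,s-d(k-1)),\min(d,s)]$. Each endpoint rises by zero or one when $s$ increases by one. It follows that $\Delta(j)=0$ if $P(j)=0$ or $j=d$, and that $h_k(j,s)=1$ if $s-j=d(k-1)$. By the definition of $\Delta$,

$$P'(j)=P(j)\bigl(1-h_k(j,s)\bigr)+P(j-1)\,h_k(j-1,s).\tag{3}$$

The sum $\sum_kg_k(x)$ telescopes to $1-S_0(x)$. The hazard equals $1$ at the smallest $k$ with $s_k<dk$, so $S_0(x)=0$. Also, $g_k(x)=0$ when $x_k=d$, because $h_k(d,\cdot)=0$.

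It therefore suffices to prove the last identity for $y$ in the support of $\mu_{K,N+1}$. We use induction on $K$, the case $K=1$ being immediate. Write $y=(y^-,j)$ and take $(k,s)=(K,N)$ above. The last term of the sum is

$$P(j-1)\,h_K(j-1,N)\,\mu_{K-1,N+1-j}(y^-).$$

The other terms share the factor $P(j)(1-h_K(j,N))$. If it is nonzero, then $0\le N-j<d(K-1)$, and by induction it multiplies $\mu_{K-1,N+1-j}(y^-)$. By (3), the total is $P'(j)\,\mu_{K-1,N+1-j}(y^-)=\mu_{K,N+1}(y)$. ∎

### C.3 Curvature of Convolution Powers

Put $q_k(n)=Z_k(n)/Z_k(n+1)$, so that $q_k(-1)=0$.

**Lemma 9.** *Let $z$ be smooth. For all large $k$, uniformly in $0\le n\le3dk/4$ and $-1\le n'<n$,*

$$q_k(n)\asymp\frac{n+1}{n+k},\qquad q_k(n)-q_k(n')\asymp\frac{k(n-n')}{(n+k)(n'+k)}.$$

*If $d=\infty$, then also $1-q_k(n)\asymp k/(n+k)$.*

*Proof.* It suffices to prove the first estimate together with

$$1-\frac{q_k(n-1)}{q_k(n)}\asymp\frac k{(n+1)(n+k)}.\tag{4}$$

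These give $q_k(n)-q_k(n-1)\asymp k/(n+k)^2$. The remaining claims follow by summation, since $q_k(n)\to1$ as $n\to\infty$ when $d=\infty$.

If the two estimates failed, they would fail along a sequence with $k\to\infty$ and with $n$ either constant or tending to infinity. We rule out both cases.

For constant $n$, we have $Z_k(n)\sim z_0^k(kz_1/z_0)^n/n!$. Thus $q_k(n)\sim(n+1)z_0/(kz_1)$, and both estimates hold.

Now let $n\to\infty$. Choose $\theta$ so that the distribution $p_j=z_j\theta^j/F(\theta)$ has mean $n/k$, and put $m=1+n/k$. If $d=\infty$, then (2) shows that its $r$th moment is of order $\theta(1-\theta)^{-r}$ for $r=1,2,3$, so $1-\theta\asymp1/m$. If $d<\infty$, then $\theta$ and $m$ are bounded, because $n/k\le3d/4$. In both cases $\theta\asymp n/(n+k)$, and the $r$th moment is of order $\theta m^r$.

Let $\sigma^2$ and $\psi$ be the variance and characteristic function of $p$. We claim that

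$$\sigma^2\asymp\theta m^2,\qquad|\psi(u)|^2\le(1+c\sigma^2u^2)^{-1}\quad(|u|\le\pi).\tag{5}$$

The upper bound on $\sigma^2$ is the second-moment estimate. If $d<\infty$ or $m\le2$, the rest follows from $p_0p_1\ge c\theta$ and $|\psi(u)|^2\le1-2p_0p_1(1-\cos u)$.

Otherwise, $p_j\ge c/m$ for $j\in[m,2m]$. This gives $\sigma^2\ge cm^2$ and $|\psi(u)|^2\le1-c\min(m^2u^2,1)$. Partial fractions also give

$$|F(\theta e^{iu})|\le C\bigl(|1-\theta e^{iu}|^{-\alpha}+m^{\alpha-1}\bigr).$$

Since $F(\theta)\asymp m^\alpha$, we obtain $|\psi(u)|\le C/(m|u|)$. Using this bound when $m|u|$ exceeds a large constant, and the preceding bound otherwise, proves (5).

Put $V=k\sigma^2\asymp n(n+k)/k$. Let $f(l)$ be the probability that $k$ independent samples from $p$ sum to $n+l$, and let $\Psi(u)=e^{-inu}\psi(u)^k$. Fourier inversion gives

$$f(0)^2-f(-1)f(1)=\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}\Psi(u)\Psi(v)\bigl(1-\cos(u-v)\bigr)\,du\,dv.$$

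The Lyapunov ratio of the sum is $O((k\theta)^{-1/2})$, which tends to zero. Hence $\Psi(u/\sqrt V)\to e^{-u^2/2}$. For $k\ge4$ and $|u|\le\pi\sqrt V$, (5) gives $|\Psi(u/\sqrt V)|\le(1+cu^2/4)^{-2}$, which is integrable against $1+u^2$. By dominated convergence,

$$\sqrt V\,f(l)\to(2\pi)^{-1/2}\quad(l=0,\pm1),\qquad V^2\bigl(f(0)^2-f(-1)f(1)\bigr)\to(2\pi)^{-1}.$$

Thus $q_k(n)=\theta f(0)/f(1)\sim\theta$. The left side of (4) equals $1-f(-1)f(1)/f(0)^2\sim1/V$, as required. ∎

### C.4 Proof of Lemma 4

Keep the notation $P,P',\Delta$ of C.2. For $k\ge2$, put

$$r=s-j,\qquad q=q_{k-1},\qquad\xi=q_k(s),\qquad\omega_u=Z_{k-1}(r-u)/Z_{k-1}(r).$$

Assume for now that $s<d(k-1)$. Then $P(i)=P'(i)\,q(s-i)/\xi$ for $0\le i\le s+1$. Substituting this into

$$\Delta(j)=\sum_{i\le j<i'}\bigl(P(i)P'(i')-P'(i)P(i')\bigr)$$

and dividing by $P(j)$ gives

$$h=\sum_{i\le j}P'(i)\sum_{u=1}^{r+1}\frac{z_{j+u}}{z_j}\,\omega_{u-1}\bigl(q(s-i)-q(r-u)\bigr).\tag{6}$$

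Similarly, $P(j)-\Delta(j)=\sum_{u\ge0}(P(j+u)-P'(j+u+1))$ gives

$$1-h=\sum_{u=0}^r\omega_u\,\frac{z_{j+u}-\xi z_{j+u+1}}{z_j}.\tag{7}$$

In Steps 1–4, $k$ is large and the constants do not depend on it. We fix $k_0$ after these steps.

**Step 1: part (a) for finite $d$.** Since $h=0$ when $j=d$, assume $j<d$. Suppose first that $s\le dk/2$. By Lemma 9, $q\le C$ at all arguments in (6). Hence $P'(0)\ge c$, and $\omega_u\le C$ for $u\le d$. Each nonzero term of (6) contains a difference of order $1/k$. There are boundedly many terms, and the one with $i=0$, $u=1$ is at least $c/k$. Thus $h\asymp1/k$.

For $s>dk/2$, apply this result to the reversed weights $\tilde z_n=z_{d-n}$ at total $dk-s-1$. Reversal exchanges $P$ and $P'$, and gives $\tilde\Delta(i)=\Delta(d-i-1)$. Therefore $\Delta(i)\asymp P'(i+1)/k$ for $0\le i<d$.

Now $P'(j+1)=P(j)\,\xi z_{j+1}/z_j$, and $\xi=1/\tilde q_k(dk-s-1)\ge c$. So $h\ge c/k$. Moreover, $P(j)-\Delta(j)=P'(j)-\Delta(j-1)\ge0$, so $h\le1$. Since $(j+1)/t\asymp1/k$, this proves (a) for finite $d$.

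In Steps 2–4, let $d=\infty$ and $m=t/k$. By exchangeability, $P$ and $P'$ have means $s/k$ and $(s+1)/k$, both at most $m$. By Lemma 9, $q$ is increasing and less than $1$. Consequently, every term of (6) is nonnegative, and

$$\xi=\sum_iP'(i)\,q(s-i)\le q(s),\qquad\Omega:=\sum_{u\ge0}\omega_u\le\frac1{1-q(r)}.$$

**Step 2: the lower bound in (a).** Since $\omega_{u-1}q(r-u)=\omega_u$, the inner sum in (6) is at least

$$\kappa_j\bigl(1-(1-q(s-i))\Omega\bigr)\ge\kappa_j\,\frac{q(s-i)-q(r)}{1-q(r)}\ge\frac{c(j-i)}t.$$

If $j\ge4m$, Markov's inequality gives $\sum_{i\le j/2}P'(i)\ge1/2$, and the bound follows.

Suppose $j<4m$. The ratio $P'(i)/z_i$ is nonincreasing, and $\sum_{i\le4m}P'(i)\ge3/4$. By (2),

$$\frac1{z_j}\sum_{i\le j}P'(i)\ge\frac3{4z_j}\cdot\frac{\sum_{i\le j}z_i}{\sum_{i\le4m}z_i}\ge\frac{c(j+1)}{m^\alpha}.$$

Keep only the terms of (6) with $u\le U:=1+\lfloor r/k\rfloor$, and note that $U\asymp m$. For these terms, $\omega_{u-1}\ge c$. This is trivial if $r<k$. Otherwise, $\omega_{u-1}$ is a product of at most $r/k$ values of $q$, each at least $e^{-Ck/r}$ by Lemma 9.

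We also have $z_{j+u}\ge cu^{\alpha-1}$ and $q(s-i)-q(r-u)\ge cku/t^2$. Therefore

$$h\ge\frac{c(j+1)}{m^\alpha}\cdot\frac k{t^2}\sum_{u\le U}u^\alpha\ge\frac{c(j+1)}t.$$

**Step 3: the upper bound in (a).** We have $\xi\le1-c/m$. By (2), there is a constant $\Lambda\ge5$ such that every term of (7) is nonnegative when $j+1\ge\Lambda m$. It remains to treat $j+1<\Lambda m$, where we show that $h\le C/k$.

If $s\le k$, then $j\le2\Lambda$ and $q(r)\le1-c$. So (6) gives

$$h\le\frac Ck\sum_{u\ge1}(j+u)^\alpha(1-c)^{u-1}\le\frac Ck.$$

If $s>k$, then $\Lambda m\le s/2$ for large $k$. For $i\le\Lambda m$, Lemma 9 gives $q(s-i)\ge c$, $q(s)-q(s-i)\le C/t$ and $Z_{k-1}(s-i)\asymp Z_{k-1}(s)$. With $\delta=1-\xi/q(s)\ge0$, it follows that

$$(\delta-C/t)\,P(i)\le P(i)-P'(i)\le\delta P(i).$$

The numbers $\Delta(l)$ are nonnegative, and their sum is the difference of the two means, namely $1/k$. If $\delta>C/t$, Markov's inequality gives $\Delta(l)\ge(\delta-C/t)/2$ for every integer $l\in[2m,4m]$. There are at least $m$ such integers, so in all cases $\delta\le(C+2)/t$.

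Finally, $P(i)\le CP(j)$ for $i\le j$. Hence $h\le C\delta(j+1)\le C/k$.

**Step 4: part (b).** The estimate on $\varphi_k$ is part of Lemma 9. Note that $\varphi_k(s)=1-\xi$ and $\varphi_{k-1}(r)=1-q(r)$. If $\xi\le q(r)$, the inequality follows from $h\ge0$.

Otherwise, rearranging (7) expresses $h$ as a sum of nonnegative terms:

$$h=\sum_{u=1}^{r+1}\frac{z_{j+u}}{z_j}\,\omega_{u-1}\bigl(\xi-q(r-u)\bigr)\ge\kappa_j\bigl(1-(1-\xi)\Omega\bigr)\ge\kappa_j\,\frac{\xi-q(r)}{1-q(r)}.$$

Thus $(1-h)(1-q(r))\le(1-\xi)+(1-\kappa_j)(\xi-q(r))$. By (2) and Lemma 9, the last product is at most

$$\frac C{j+1}\bigl(q(s)-q(r)\bigr)\le\frac{Ck}{t\,t^-}\le\frac{C(1-\xi)}{t^-}.$$

**Step 5: part (c).** Now $k_0$ is fixed, and constants may depend on it. If $k=1$, then $j=s$ and $h=1$. If $d<\infty$ and $k\ge2$, then $t^-\ge1$ and there are finitely many cases. So let $d=\infty$ and $2\le k\le k_0$. We use the estimates for fixed $k$ from C.1, including $\xi=1+O(1/t)$.

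If $j\le s/2$, then for $i\le j$ we have $|P(i)-P'(i)|\le CP(i)/t\le CP(j)/t$. Hence $|h|\le C(j+1)/t$. The other bound follows because $t^-\asymp t$.

If $j>s/2$, each of the $r+1$ terms of (7) is $O(1/t)$. Hence $|1-h|\le Ct^-/t$. The other bound follows because $j+1\asymp t$. ∎

### C.5 Proof of Theorem 5

Put $j=y_1$. If $j=d$, then $G(y)=0$. Otherwise $s_k<dk$ for every $k\ge1$, so Lemma 4 applies to every hazard in $G(y)$. Write $t_k=s_k+k$ and $S_k=S_k(y)$.

Part (a) gives $0\le S_{k_0}\le\dots\le S_K=1$. For $k\le k_0$, the bounds in part (c) telescope to give

$$|S_k\,h_k(j,s_k)|\le CS_{k_0}\,\frac{t_k}{t_{k_0}}\cdot\frac{j+1}{t_k}.$$

It follows that $G(y)\le K+C$, which is at most $2K$ for large $K$. It also follows that, for a constant $A$ depending only on $z$,

$$G(y)\ge c(j+1)\Biggl(\sum_{k=k_0+1}^K\frac{S_k}{t_k}-A\,\frac{S_{k_0}}{t_{k_0}}\Biggr).$$

Suppose first that $\sum_{k=k_0+1}^K1/t_k\ge A$. Then the bracket is nonnegative, because $S_k\ge S_{k_0}$ and $t_{k_0}\ge1$. For finite $d$, we have $t_k\le(d+1)k$, so this case always applies once $K$ is large.

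In the remaining case, $d=\infty$ and $\sum_{k=k_0+1}^K1/t_k<A$. For $l>k_0$, part (b) gives

$$S_{l-1}\,\varphi_{l-1}(s_{l-1})\le(1+C/t_{l-1})\,S_l\,\varphi_l(s_l).$$

Iterating yields $S_k\varphi_k(s_k)\ge e^{-C(A+1)}S_{k_0}\varphi_{k_0}(s_{k_0})$. Since $\varphi_k(s_k)\asymp k/t_k$, we obtain

$$\frac{S_k}{t_k}\ge\frac ck\cdot\frac{S_{k_0}}{t_{k_0}}\qquad(k_0<k\le K).$$

The bracket is nonnegative as soon as $c\sum_{k=k_0+1}^K1/k\ge A$. This condition depends on neither $N$ nor $y$. ∎

### C.6 Necessity in Theorem 1

Assume that the interventions are nested at infinitely many $K$.

**No gaps.** Let $0<v<d$ with $z_v>0$. The differences $n-v$, for $n$ in the support, take both signs and have greatest common divisor $1$. Every integer is therefore a finite sum of them. In particular, $Kv\pm1$ are attainable for all large $K$. Nesting then requires valid vectors one step above and one step below $(v,\dots,v)$, so $z_{v-1},z_{v+1}>0$.

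If $d>1$, such a $v$ exists, because the support has greatest common divisor $1$. Iterating the conclusion shows that $z$ is gap-free. If $d=1$, there is nothing to prove.

**No oscillation.** Let $d=\infty$, and put $\rho_n=z_{n+1}/z_n$. Fix $K\ge2$ at which nesting holds. For every $x$ with total $N$,

$$\rho_N\le\frac{Z_K(N+1)}{Z_K(N)}\le\sum_i\rho_{x_i}.\tag{8}$$

The first inequality holds because $(N+1,0,\dots,0)$ can be reached only from $(N,0,\dots,0)$. The second restates $\mu_{K,N}(x)\le\sum_i\mu_{K,N+1}(x+e_i)$.

Let $p$ be a period of $\gamma$ in (1). Taking $x=(N-b,b,0,\dots,0)$ gives $\rho_N\le\rho_{N-b}+O_K(1)$ for $0\le b<p$.

Suppose that $\gamma$ has a zero. Let $N\to\infty$ in a residue class with $\gamma(N)=0<\gamma(N+1)$. Then $\rho_N\to\infty$, and hence $\rho_{N-b}\to\infty$ for each $b<p$. But the product of these $p$ ratios is $z_{N+1}/z_{N+1-p}$, which tends to $1$. So $\gamma$ is strictly positive.

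Write $\gamma(n)=\sum_{\zeta^p=1}a_\zeta\zeta^n$. Positivity implies $|a_\zeta|<a_1$ for $\zeta\ne1$. Raising the leading partial fractions of $F$ to the $K$th power gives, for some $C_K>0$,

$$Z_K(n)=C_K\,n^{K\alpha-1}\bigl(\gamma_K(n)+o(1)\bigr),\qquad\gamma_K(n)=\sum_{\zeta^p=1}(a_\zeta/a_1)^K\zeta^n.$$

Here $\gamma_K\to1$ uniformly as $K\to\infty$. For large $K$ at which nesting holds, let $N\to\infty$ within a residue class in the first inequality of (8). This yields

$$\gamma(n+1)/\gamma(n)\le\gamma_K(n+1)/\gamma_K(n).$$

Letting $K\to\infty$ shows that $\gamma$ is nonincreasing. Being periodic, it is constant, and so $\rho_n$ converges. ∎

### C.7 Remaining Proofs

**Proposition 2.** Under nesting, choose the index $i$ from the coupling of the count vectors, given the current counts. Resample string $i$ conditioned on count $x_i+1$. The choice of $i$ uses only the counts, so given the new counts the strings remain independent with the correct distributions. Conversely, if one string changes and the total rises by one, that string gains an occurrence and the other counts stay fixed. ∎

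**Proposition 6.** Suppose nesting holds at $K\ge2$, and let $K'>K$. Consider the Markov chain that chooses $K$ of the $K'$ coordinates uniformly and resamples them given their sum. On vectors with total $N$, it has stationary distribution $\mu_{K',N}$. It is aperiodic, and it is irreducible because any valid transfer of one unit between coordinates has positive probability.

Start two copies at $x\le x'$, with totals $N$ and $N+1$, and update the same coordinates in both. The two selected sums are equal or differ by one, so nesting at $K$ lets us preserve the order. Any subsequential limit of the joint distribution is the required coupling.

Now suppose that all target transitions leave one state. By the Markov property, each occurrence is followed by another with the same probability. After normalization and rescaling, either $d=1$ or $z=(w,1,1,\dots)$ for some $w>0$.

If $d=1$, raise a uniformly chosen zero coordinate. Otherwise, $P_{2,s}=(w,1,\dots,1,w)/(2w+s-1)$ for $s\ge1$, and so

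$$h_2(0,s)=\frac1{2w+s},\qquad h_2(j,s)=\frac{w+j}{2w+s}\quad(0<j<s),\qquad h_2(s,s)=1-\frac1{2w+s}.$$

Also $h_2(0,0)=1/2$. All these hazards lie in $[0,1]$, so Lemma 3 gives nesting at $K=2$. The first part extends it to larger $K$, and $K=1$ is trivial. ∎

**Proposition 7.** Consider the increasing event that some count is at least $3$. At $N=3$, the patterns $3$, $2+1$ and $1+1+1$ have total weights $K$, $K(K-1)\varepsilon$ and $\binom K3\varepsilon^3$. The event therefore has probability at least

$$\bigl(1+K\varepsilon+K^2\varepsilon^3/6\bigr)^{-1}\ge\varepsilon\Bigl(\tfrac18+\tfrac14+\tfrac1{96}\Bigr)^{-1}>2\varepsilon.$$

At $N=4$, the event has weight $K(K-1)\varepsilon$, while the pattern $2+2$ alone has weight $\binom K2$. Its probability is then at most $2\varepsilon$, so nesting fails. The same weights give the numbers in §1. ∎

**Corollary 8.** A poset with one rank is trivial, so assume there are at least two. Let $z_n$ be proportional to the size of rank $n$. This sequence is finite and gap-free, and it is the count distribution of a path-shaped automaton.

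A uniform element of rank $N$ in $\mathcal P^K$ has rank vector distributed as $\mu_{K,N}$. Given that vector, its coordinates are independent and uniform in their ranks. For large $K$, choose a coordinate according to $B$ and raise it using the coupling between consecutive ranks of $\mathcal P$. The result lies above the original element and is uniform in rank $N+1$. ∎
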